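\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\Act}{\mathcal A}
\begin{document}

\title{A Structure-Free Law for Information Diffusion under Birth-Death Updating on Networks with Large Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical evolutionary games are used to predict what fraction of the users of a social network will forward a piece of information. Pair approximations and simulations suggest that, for large degrees, this fraction depends only on the payoffs. We prove this for birth-death updating with accumulated, positive, symmetric payoffs, in anti-coordination and dominance games. The network may be any undirected graph in which all but a small fraction of the users have at least $K$ neighbors, where $\alpha K$ is large and $\alpha\in(0,1]$ is the selection intensity. Nothing is assumed about hubs, clustering or communities. From independent, nondegenerate initial strategies, the forwarding fraction comes within any prescribed error of the well-mixed stable state after boundedly many update rounds of a degree-$K$ user, and stays there for order $\alpha K$ rounds. In anti-coordination games it stays for a time exponential in the population size if the algebraic connectivity is at least $K$, and exponential in $K$ if all degrees are comparable to $K$. The proof combines an H-theorem valid on every undirected graph with a mean-field estimate that does not depend on the largest degree. The corresponding law is false for death-birth and imitation updating.
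\end{abstract}

\section{Introduction}

How far a message spreads in a social network is decided by the users, each of whom may forward it or not. Jiang, Chen and Liu \cite{JCL} modeled these decisions as an evolutionary game on a graph. Two neighbors each receive $u_{ff}$, $u_{fn}$ or $u_{nn}$, according to whether both, one or neither of them forwards. Using pair approximation and weak selection, these authors predicted the stable fraction of forwarders. For large degrees, and leaving coordination games aside, their prediction becomes
\begin{equation}
p=\begin{cases}
1,& u_{ff}>u_{fn}>u_{nn},\\
0,& u_{nn}>u_{fn}>u_{ff},\\
\dfrac{u_{fn}-u_{nn}}{2u_{fn}-u_{ff}-u_{nn}},& u_{fn}>\max(u_{ff},u_{nn}).
\end{cases}\tag{1}
\end{equation}
We call the last line the \emph{mixed case}. The network does not appear in (1). This insensitivity is called structure-free in \cite{JCL}, where the predictions also matched simulations on Facebook subgraphs. Yet real networks contain triangles, communities and correlated hubs, all of which the derivation ignores. Does (1) hold on every network with large degrees, or could some topology support polarization or oscillation instead?

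Earlier work approaches this question from two directions. The first is weak selection. Ohtsuki and Nowak \cite{ON} derived a replicator equation on regular graphs by pair approximation. Rigorous results are known for lattices and tori \cite{CDP,CD}, and for rapidly mixing graphs such as random regular graphs \cite{Chen}. Allen \emph{et al.} \cite{Allen} treat arbitrary graphs, but compute fixation probabilities to first order in the selection intensity. The effects of heterogeneous degrees and accumulated payoffs are studied in \cite{MFH}, and metastability on scale-free graphs is analyzed by approximate methods in \cite{SMA}.

The second direction is the large-degree limit. Hwang, Katsoulakis and Rey-Bellet \cite{HKR} derived deterministic equations for long-range lattice games on finite time intervals. Sridhar and Kar \cite{SK} and Keliger and R\'ath \cite{KR} justified mean-field equations on general networks. The error bounds in \cite{KR} grow exponentially with time multiplied by the largest update rate or by a matrix norm, and hubs can make both arbitrarily large in our setting. These approximation results also leave open where the limiting equations lead. Como, Fagnani and Zino \cite{CFZ} proved global convergence of deterministic imitation dynamics for potential games on undirected community networks. There, however, every player's payoff depends on the state of the whole population, whereas here it depends on the player's own neighborhood.

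This paper makes four contributions.
\begin{enumerate}
\item We prove (1) for birth-death (BD) updating on every undirected network in which almost all users have degree at least $K$, provided that $\alpha K$ is large and the initial strategies are independent and nondegenerate (Theorem 3). The conclusion holds for order $\alpha K$ update rounds of a degree-$K$ user. It also holds within any prescribed group containing a fixed share of the population.
\item We develop two tools for this. One is an H-theorem: on every undirected graph, the mean-field dynamics decreases an explicit quadratic function, which in the mixed case is $\sum_i(x_i-p)^2$ (Theorem 1). The other shows that the Markov chain is accompanied by an approximate mean-field solution, with an error independent of the largest degree (Theorem 2).
\item In the mixed case we prove exponentially long stability on networks with large algebraic connectivity and on networks with comparable degrees (Theorem 4).
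\item We construct networks of arbitrarily large minimum degree on which death-birth (DB) and imitation (IM) updating amplify an arbitrarily small initial imbalance into complete polarization (Theorem 5).
\end{enumerate}
We do not address the finite-degree correction in \cite{JCL}, the regime in which $\alpha K$ is small, or coordination games.

Section II defines the model, and Section III analyzes its dynamics. Section IV identifies the stable state and bounds its lifetime from below. Section V treats the other update rules, and Section VI concludes.

\section{Graphical Evolutionary Game Formulation}

\subsection{Fitness and Update Rule}

The network is a finite simple undirected graph with $N$ users. We write $i\sim j$ for neighbors and $k_i$ for the degree. Let $\eta_i=1$ if user $i$ forwards and $\eta_i=0$ otherwise. For $x\in[0,1]^N$, let $m_j(x)$ be the average of $x$ over the neighbors of $j$. Isolated users never change and affect nobody.

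The payoffs lie in $(0,1)$ and satisfy one of the conditions in (1). As in \cite{JCL}, fitness is $1-\alpha$ plus $\alpha$ times the sum of the payoffs against all neighbors, where $\alpha\in(0,1]$. Let $\hat u$ be the largest payoff and $\kappa\hat u$ the smallest, and put
\[
a(m)=\frac{mu_{ff}+(1-m)u_{fn}}{\hat u},\qquad
b(m)=\frac{mu_{fn}+(1-m)u_{nn}}{\hat u},\qquad
\beta=\frac{1-\alpha}{\alpha\hat u}.
\]
The functions $a$ and $b$ are $1$-Lipschitz with values in $[\kappa,1]$. Up to the factor $\alpha\hat u$, the fitness of $j$ is $\beta+k_ja(m_j)$ if $\eta_j=1$ and $\beta+k_jb(m_j)$ otherwise.

Each user fires at this rate and passes its strategy to a uniformly chosen neighbor. The sequence of firings is exactly the BD chain of \cite{JCL}. User $i$ thus switches to $1$ and to $0$ at the respective rates
\[
r_i^+(\eta)=\sum_{j\sim i}\eta_j\Big(\frac\beta{k_j}+a(m_j(\eta))\Big),\qquad
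r_i^-(\eta)=\sum_{j\sim i}(1-\eta_j)\Big(\frac\beta{k_j}+b(m_j(\eta))\Big).
\]
It is updated at rate $r_i^++r_i^-\ge\kappa k_i$, so we regard time $1/K$ as one update round of a degree-$K$ user. Throughout, the initial strategies are independent and $\Pp(\eta_i(0)=1)\in[q,1-q]$ for a fixed $q>0$.

\subsection{Forwarding Propensities}

For $x\in[0,1]^N$, the mean-field rates and drift are
\[
f_i^+(x)=\sum_{j\sim i}x_ja(m_j(x)),\qquad f_i^-(x)=\sum_{j\sim i}(1-x_j)b(m_j(x)),\qquad
F_i(x)=f_i^+(x)(1-x_i)-f_i^-(x)x_i .
\]
Define the random \emph{propensities} $z_i(t)\in(0,1)$ by
\begin{equation}
\dot z_i=r_i^+(\eta(t))(1-z_i)-r_i^-(\eta(t))z_i,\qquad z_i(0)=\Pp(\eta_i(0)=1).\tag{2}
\end{equation}
Their failure to solve $\dot x=F(x)$ is measured by the \emph{action}
\[
\Act[s,t]=\int_s^tH\big(r(\eta(t')),f(z(t'))\big)\,dt',\qquad
H(r,f)=\sum_i\sum_\pm\Big(\sqrt{r_i^\pm}-\sqrt{f_i^\pm}\Big)^2 .
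\]
Note that $\sqrt H$ is a metric. We often use the triangle inequality in the form
\begin{equation}
\Big(\sqrt{\textstyle\sum_j y_j}-\sqrt{\textstyle\sum_j y'_j}\Big)^2\le\sum_j\Big(\sqrt{y_j}-\sqrt{y'_j}\Big)^2,\qquad y_j,y_j'\ge0.\tag{3}
\end{equation}
Positive constants $c,C$ may change from line to line. They may depend on the payoffs and on parameters fixed in the statement being proved. In Sections III and IV they never depend on the graph, $K$ or $\alpha$. The case $p=0$ follows from the case $p=1$ by exchanging the strategies, so we omit it from the proofs.

\section{Evolution Dynamics of the Network State}

\subsection{An H-Theorem}

Let $\varphi(y)=(y-p)^2$ in the mixed case, and $\varphi(y)=(2-y)^2-1$ if $p=1$. In both cases $(y-p)^2\le\varphi(y)\le3$ on $[0,1]$. Put
\[
\Phi(x)=\sum_i\varphi(x_i),\qquad
\D(x)=\sum_i\sum_{j\sim i}\Big[(x_i-x_j)^2+\varphi'(x_i)^2x_i(1-x_i)\Big].
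\]

\emph{Theorem 1:} For payoffs as in (1) there is $c>0$ such that, on every undirected graph and for every $x\in[0,1]^N$,
\[
\sum_i\varphi'(x_i)F_i(x)\le-c\,\D(x).
\]
\begin{IEEEproof}
\emph{Mixed case.} Put $A=1-u_{ff}/u_{fn}$ and $B=1-u_{nn}/u_{fn}$. Then $p=B/(A+B)$ and $\max(A,B)=1-\kappa$. With $s=Ap=B(1-p)$ we have
\[
a(m)=1-s-A(m-p),\qquad b(m)=1-s+B(m-p).
\]
Fix a non-isolated user $j$. Let $\langle\cdot\rangle$ denote the average over $y=x_i$, $i\sim j$, and write
\[
m=\langle y\rangle,\quad v=\langle(y-m)^2\rangle,\quad \mu=m-p,\quad d=x_j-m,\quad J=Ax_j(1-m)+B(1-x_j)m .
\]
The contribution of $j$ to $F_i$ is $x_ja(m)-x_iw$, where $w=x_ja(m)+(1-x_j)b(m)$. Expanding gives
\[
w=1-s-(A+B)\mu(\mu+d),\qquad x_ja(m)-mw=(1-s)d-\mu J .
\]
Consequently
\begin{equation}
\big\langle(y-p)(x_ja(m)-yw)\big\rangle+\frac{1-s}2\Big(\langle(y-p)^2\rangle-(x_j-p)^2\Big)=-E_j,\tag{4}
\end{equation}
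where
\[
E_j=\frac{1-s}2(d^2+v)+\mu^2J-(A+B)\mu(\mu+d)v .
\]
Multiply (4) by $k_j$ and sum over $j$. The second term cancels because the graph is undirected. Hence $\sum_i(x_i-p)F_i=-\sum_jk_jE_j$.

Let $\bar p=\max(p,1-p)$. We claim that
\begin{equation}
\mu^2J-(A+B)\mu(\mu+d)v\ge-s\bar p\,v .\tag{5}
\end{equation}
Both sides are affine in $v\in[0,m(1-m)]$, and the claim is clear at $v=0$. At $v=m(1-m)$, the identity $J=(A+B)[m(1-m)+d(1-p-m)]$ shows that the left side equals $-s\mu d$. If $\mu,d>0$, then $\mu\le(1-p)m$ and $d\le1-m$. If $\mu,d<0$, then $|\mu|\le p(1-m)$ and $|d|\le m$. So $\mu d\le\bar p\,m(1-m)$ in all cases, which proves (5).

Since $\bar p\ge1/2$, we have $s(1+2\bar p)=(1-\kappa)(1-\bar p)(1+2\bar p)\le1-\kappa$. Therefore
\[
E_j\ge\frac\kappa2(d^2+v)=\frac\kappa2\langle(y-x_j)^2\rangle .
\]
This controls the first part of $\D$. For the second part, $\mu^2J\le E_j+2v\le CE_j$ and $J\ge\min(A,B)\langle y(1-y)\rangle$. Thus
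\[
\langle(y-p)^2y(1-y)\rangle\le v/2+2\mu^2\langle y(1-y)\rangle\le CE_j .
\]

\emph{Case $p=1$.} Now $a(m)=a_0+A'm$ and $b(m)=a_0-B'(1-m)$ with $a_0,A',B'>0$. Hence
\begin{equation}
F_i=a_0\sum_{j\sim i}(x_j-x_i)+\sum_{j\sim i}\big[A'x_jm_j(1-x_i)+B'(1-x_j)(1-m_j)x_i\big].\tag{6}
\end{equation}
The first sum contributes $-a_0\sum_i\sum_{j\sim i}(x_i-x_j)^2$. Since $-4\le\varphi'\le-2$, the second contributes at most $-2\min(A',B')\sum_jk_jm_j(1-m_j)$. Concavity gives $k_jm_j(1-m_j)\ge\sum_{i\sim j}x_i(1-x_i)$, and the result follows.
\end{IEEEproof}

\subsection{Convergence under Perturbed Rates}

The dissipation $\D$ also vanishes on unanimous parts of the network. The next lemma excludes convergence to the wrong unanimous state, and allows for a nonzero action. It holds path by path.

\emph{Lemma 1:} (i) For $s\le t$,
\[
\Phi(z(t))+c\int_s^t\D(z)\,dt'\le\Phi(z(s))+C\Act[s,t].
\]
(ii) For all $\varepsilon,q_1>0$ there are $T\ge1$ and $\theta,\zeta>0$ with the following property. Suppose that at most $\zeta N$ users have degree below $K$, and at most $\zeta N$ users have $z_i(s)\notin[q_1,1-q_1]$. If $t\ge s+T/K$ and $\Act[s,t]\le\theta N$, then $\Phi(z(t))\le\varepsilon N$.

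\begin{IEEEproof}
We have $z_j(1-z_i)+(1-z_j)z_i=(z_i-z_j)^2+z_i(1-z_i)+z_j(1-z_j)$, and $\varphi'$ is bounded and Lipschitz. Hence
\[
\sum_i\varphi'(z_i)^2\big[f_i^+(z)(1-z_i)+f_i^-(z)z_i\big]\le C\D(z).
\]
Also $|r-f|\le h^2+2h\sqrt f$ when $h=|\sqrt r-\sqrt f|$. By Young's inequality, every $C^1$ function $\psi$ with $|\psi'|\le L|\varphi'|$ therefore satisfies, for every $\lambda>0$,
\begin{equation}
\frac d{dt}\sum_i\psi(z_i)\le\sum_i\psi'(z_i)F_i(z)+\lambda\D(z)+C_{L,\lambda}H(r(\eta),f(z)).\tag{7}
\end{equation}
Taking $\psi=\varphi$ and using Theorem 1 proves (i).

For (ii), let $y_0=\kappa p/2$, let $\delta\in(0,1/2)$, and define the barrier
\[
\chi(y)=\int_y^1\Big(\frac1{y'+\delta}-\frac1{y_0+\delta}\Big)_+dy' .
\]
It is convex and nonincreasing, vanishes on $[y_0,1]$, and satisfies $y|\chi'(y)|\le1$. We claim that
\begin{equation}
\sum_i\chi'(x_i)F_i(x)\le C\D(x),\quad\text{with $C$ independent of $\delta$.}\tag{8}
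\end{equation}
If $p=1$, the left side is nonpositive by (6). In the mixed case, the contribution of $j$ to $F_i$ is at least $a(m_j)x_j-x_i$. By convexity, the left side of (8) is at most
\[
\sum_j\sum_{i\sim j}\big[\chi(a(m_j)x_j)-\chi(x_i)\big]=\sum_jk_j\big[\chi(a(m_j)x_j)-\chi(x_j)\big].
\]
The last bracket vanishes if $x_j\ge p/2$, and is always at most $\log(1/a(m_j))\le m_j/\kappa$. If $x_j<p/2$, then
\[
x_i\le C\big[(x_i-x_j)^2+\varphi'(x_i)^2x_i(1-x_i)\big],
\]
as one sees by separating $x_i\le3p/4$ from $x_i>3p/4$. Summing over $i\sim j$ proves (8).

In the mixed case, exchanging the strategies gives a barrier $\tilde\chi$ at $1$ that also satisfies (8). If $p=1$, put $\tilde\chi=0$. Let $\psi=\Lambda\varphi+\chi+\tilde\chi$, with $\Lambda$ independent of $\delta$ and so large that $\sum_i\psi'(x_i)F_i\le-2\D$. Then $|\psi'|\le C_\delta|\varphi'|$, and $\psi\le M$ on $[q_1,1-q_1]$ with $M$ independent of $\delta$. If $\theta$ and $\zeta$ are small in terms of $\delta$, (7) yields
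\begin{equation}
\sum_i\psi(z_i(t'))+\int_s^{t'}\D(z)\le(M+1)N,\qquad s\le t'\le t.\tag{9}
\end{equation}

Call $i$ extreme if $z_i<\delta$ or, in the mixed case, if $z_i>1-\delta$. Since $\chi(\delta)\to\infty$ as $\delta\to0$, and likewise for $\tilde\chi$, we can fix $\delta$ so that (9) allows at most $\varepsilon N/12$ extreme users. Every other user satisfies $\varphi(z_i)\le\varphi'(z_i)^2z_i(1-z_i)/\delta$. By (9), some $t'\in[s,s+T/K]$ has $\D(z(t'))\le(M+1)NK/T$. At that time
\[
\Phi(z(t'))\le3\Big(\frac\varepsilon{12}+\zeta\Big)N+\frac{(M+1)N}{\delta T}\le\frac{\varepsilon N}2
\]
for large $T$ and small $\zeta$. Part (i), with $\theta$ small, completes the proof.
\end{IEEEproof}

\subsection{From the Markov Chain to the Mean-Field Dynamics}

It remains to bound the action. A hub may be updated arbitrarily often while an ordinary user is updated once, so Gronwall's inequality is of no use. Instead we compute all rates from a random half of the users. This changes the law of the process at a small cost and makes the other half conditionally independent. The halving is reminiscent of symmetrization in learning theory \cite{VC}. For changes of measure in mean-field limits, see \cite{Lacker}. Step 3 uses a standard $L^2$ Feynman--Kac argument \cite{KL,JM}, which we reproduce.

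\emph{Theorem 2:} For every $\theta>0$ there are $\tau,\zeta,c,K_0>0$ with the following property. Suppose that $\alpha K\ge K_0$ and that at most $\zeta N$ users have degree below $K$. Then for every $t_0\ge0$ and every set $U$ of users, with probability at least $1-e^{-cN}$,
\begin{equation}
\Act[t_0,t_0+\alpha\tau]\le\theta N\qquad\text{and}\qquad\Big|\sum_{i\in U}\big(\eta_i(t_0)-z_i(t_0)\big)\Big|\le\theta N.\tag{10}
\end{equation}
\begin{IEEEproof}
We choose $\tau\in(0,1)$ at the end, and until then all constants are independent of $\tau$. Take $\zeta\le\tau$, and take $K_0$ so large that $e^{-\kappa K_0\tau/2}\le\tau$. Note that $N>K\ge K_0$.

Let $s_0=(t_0-\alpha\tau)_+$ and $I=[s_0,t_0+\alpha\tau]$. If $s_0>0$, condition on the history up to $s_0$. In either case $z(s_0)$ is deterministic and $\eta(s_0)$ has a product law. Denote its mean vector by $x(s_0)$.

\emph{Step 1: sampled rates.} Let $S$ contain each user independently with probability $1/2$, independently of the process, and let $S'$ be its complement. For $y\in[0,1]^N$ define
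\[
m_j^S(y)=\min\Big(1,\frac2{k_j}\sum_{l\sim j,\,l\in S}y_l\Big),\qquad
f_i^{S,+}(y)=2\sum_{j\sim i,\,j\in S}y_j\,a(m_j^S(y)).
\]
Define $f_i^{S,-}$ in the same way with $1-y_j$ and $b$. Put
\[
\rho_i=1+\beta\sum_{j\sim i}\frac1{k_j}+k_i\mathbf 1\{i\text{ has fewer than $k_i/4$ neighbors in }S\},\qquad
g_i^\pm=f_i^{S,\pm}(\eta)+\rho_i .
\]
The rates $g$ depend on $\eta$ only through its restriction to $S$, and $g_i^++g_i^-\ge\kappa k_i/2$. Let $X=\sum_i\sum_\pm(r_i^\pm-g_i^\pm)^2/g_i^\pm$. We claim that, for fixed $y$ and $\eta$,
\begin{equation}
\E_S\,H(f(y),f^S(y))\le CN,\qquad \E_S\,X\le CN/\alpha.\tag{11}
\end{equation}

It suffices to treat the sign $+$. We have $\E_S(m_j-m_j^S)^2\le1/k_j$ and $\sum_i\sum_{j\sim i}1/k_j\le N$. So $e_i=\sum_{j\sim i}(m_j-m_j^S)^2$ satisfies $\E_S\sum_ie_i\le N$. The intermediate quantity
\[
\tilde f_i=2\sum_{j\sim i,\,j\in S}y_j\,a(m_j(y))
\]
has mean $f_i^+$ and variance at most $f_i^+$. Hence $\E_S(\tilde f_i^{1/2}-(f_i^+)^{1/2})^2\le1$. By (3), $(\tilde f_i^{1/2}-(f_i^{S,+})^{1/2})^2\le Ce_i$. This proves the first bound.

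For the second bound take $y=\eta$. Suppose that $i$ has $n$ forwarding neighbors, of which $Z$ lie in $S$. Then $g_i^+\ge\max(\kappa(Z+1),\rho_i)$ and
\[
|r_i^+-g_i^+|\le|f_i^+-\tilde f_i|+2\sqrt{Ze_i}+\rho_i .
\]
Now $\E_S(f_i^+-\tilde f_i)^4\le3n^2$ and $\E_S(Z+1)^{-2}\le8/(n+1)^2$. By Cauchy--Schwarz,
\[
\E_S\big[(r_i^+-g_i^+)^2/g_i^+\big]\le C(1+\E_Se_i+\E_S\rho_i).
\]
Hoeffding's inequality and $ke^{-k/8}\le3$ give $\E_S\sum_i\rho_i\le(4+\beta)N\le CN/\alpha$. This proves (11).

\emph{Step 2: sampled propensities.} On $I$, let $\dot x_i=g_i^+(1-x_i)-g_i^-x_i$, and put
\[
h_i=(\sqrt{z_i}-\sqrt{x_i})^2+(\sqrt{1-z_i}-\sqrt{1-x_i})^2 .
\]
Write $\xi=\sqrt{z_i}$, $\xi'=\sqrt{x_i}$, $\lambda=r_i^++r_i^-$ and $\lambda'=g_i^++g_i^-$. For $t>s_0$,
\begin{align*}
\frac d{dt}(\xi-\xi')^2&=\Big(r_i^++g_i^+-r_i^+\frac{\xi'}\xi-g_i^+\frac\xi{\xi'}\Big)-(\sqrt\lambda\,\xi-\sqrt{\lambda'}\,\xi')^2+(\sqrt\lambda-\sqrt{\lambda'})^2\xi\xi'\\
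&\le\Big(\sqrt{r_i^+}-\sqrt{g_i^+}\Big)^2-\frac\lambda2(\xi-\xi')^2+2(\sqrt\lambda-\sqrt{\lambda'})^2 .
\end{align*}
Adding the same bound for the other strategy and using (3) gives
\[
\dot h_i\le-\frac{\kappa k_i}2h_i+5\sum_\pm\Big(\sqrt{r_i^\pm}-\sqrt{g_i^\pm}\Big)^2 .
\]
If $s_0=0$, then $h_i(s_0)=0$. Otherwise the initial values contribute at most $2(\zeta+e^{-\kappa K_0\tau/2})N\le4\tau N$ to $\sum_ih_i(t_0)$. Since $H(r,g)\le X$, we obtain
\begin{equation}
\sum_ih_i(t_0)+\int_{t_0}^{t_0+\alpha\tau}\sum_ik_ih_i\,dt\le C\Big(\tau N+\int_IX\,dt\Big).\tag{12}
\end{equation}

With sums over $j\sim i$, $j\in S'$, define three affine forms for each user $i$:
\[
L_{i1}(y)=\sum a(m_j^{S'}(x))\,y_j,\qquad L_{i2}(y)=\sum b(m_j^{S'}(x))(1-y_j),\qquad L_{i3}(y)=\sum y_j .
\]
Put $W(y)=\sum_i\sum_{\ell=1}^3\big(\sqrt{L_{i\ell}(y)}-\sqrt{L_{i\ell}(x)}\big)^2$. We have
\[
k_j\big(m_j^{S'}(y)-m_j^{S'}(x)\big)^2\le8\Big(\sqrt{L_{j3}(y)}-\sqrt{L_{j3}(x)}\Big)^2 .
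\]
Compare $f_i^{S',+}(y)$ with $2L_{i1}(y)$ and $f_i^{S',-}(y)$ with $2L_{i2}(y)$ by means of (3). This gives the first inequality below, and the second follows directly from (3):
\begin{equation}
H\big(f^{S'}(y),f^{S'}(x)\big)\le CW(y),\qquad W(z)\le2\sum_jk_jh_j.\tag{13}
\end{equation}

\emph{Step 3: the decoupled process.} Fix $S$. Let $\Q$ be the law on $I$ of the chain with rates $g$ and the same initial law. Under $\Q$ the users in $S$ evolve autonomously. Condition on their path. The users in $S'$ are then independent two-state chains, and their law $\mu_t$ at time $t$ is the product measure with means $x_j(t)$. We show that
\begin{equation}
\E_\Q\exp\Big(\frac\kappa{72}\int_IW(\eta(t))\,dt\Big)\le e^{\tau N}.\tag{14}
\end{equation}
By continuity we may assume that all $x_j(s_0)$ lie in $(0,1)$.

First fix $t$ and write $\mu=\mu_t$. Let $\nu=v^2\mu$ be a probability measure on $\{0,1\}^{S'}$. Write $v_{j,0}$ and $v_{j,1}$ for $v$ with coordinate $j$ set to $0$ and $1$, and let
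\[
\mathcal E_j=x_j(1-x_j)\int(v_{j,1}-v_{j,0})^2\,d\mu .
\]
Consider a nonempty sum $L=\sum_jw_j\eta_j$ with $0<w_j\le1$ and $\mu$-mean $M$. Put
\[
G(L)=\frac{\sqrt L-\sqrt M}{\sqrt L+\sqrt M},\qquad Y=(\sqrt L-\sqrt M)^2=\sum_jw_j(\eta_j-x_j)G(L).
\]
Then $|G|\le1$ and $MG(L)^2\le Y$. Let $G_j=G(L-w_j\eta_j)$. If $\eta_j=1$ then $0\le G(L)-G_j\le2w_j/L$, and if $\eta_j=0$ then $G_j=G(L)$. So $Y\le2+\sum_jw_j(\eta_j-x_j)G_j$. As $G_j$ does not depend on $\eta_j$,
\begin{align*}
\E_\nu[(\eta_j-x_j)G_j]&=x_j(1-x_j)\int G_j\,(v_{j,1}^2-v_{j,0}^2)\,d\mu\\
&\le\mathcal E_j+2\sqrt{\mathcal E_j\,x_j\E_\nu G(L)^2}\le3\mathcal E_j+\frac{x_j}2\E_\nu G(L)^2 .
\end{align*}
It follows that $\E_\nu Y\le4+6\sum_j\mathcal E_j$, where the sum runs over the terms of $L$. The same holds with $1-\eta$ in place of $\eta$. Each $j\in S'$ appears in $3k_j$ of the forms, so
\begin{equation}
\E_\nu W(\eta)\le12N+18\sum_{j\in S'}k_j\mathcal E_j.\tag{15}
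\end{equation}

Now let $v_t\mu_t$ be the conditional law of the strategies in $S'$ at time $t$, weighted by $\exp(\frac\kappa{72}\int_{s_0}^tW)$ and not normalized. The forward equations for $v_t\mu_t$ and $\mu_t$ give
\[
\frac d{dt}\int v_t^2\,d\mu_t=-\sum_{j\in S'}\big(g_j^+(1-x_j)+g_j^-x_j\big)\int\big((v_t)_{j,1}-(v_t)_{j,0}\big)^2d\mu_t+\frac\kappa{36}\int Wv_t^2\,d\mu_t .
\]
The coefficient in the sum is at least $\frac12\kappa k_jx_j(1-x_j)$. By (15) and homogeneity, the right side is at most $N\int v_t^2\,d\mu_t$. Since $v_{s_0}=1$, $|I|\le2\tau$ and $\int v_t\,d\mu_t\le(\int v_t^2\,d\mu_t)^{1/2}$, we get (14).

\emph{Step 4: change of measure.} We regard $z$ and $x$ as functionals of the path under both laws. Let $\Gamma$ be the event that
\[
\int_I\Big[X+H\big(f(\eta),f^{S'}(\eta)\big)+H\big(f(z),f^{S'}(z)\big)\Big]dt\le C_1\tau N
\]
and that, at time $t_0$,
\[
\Big|\sum_{i\in U}(\eta_i-z_i)-2\sum_{i\in U\cap S'}(\eta_i-z_i)\Big|\le2\sqrt N .
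\]
By (11) and the inequalities of Markov and Chebyshev, we can fix $C_1$ so that $\Pp_S(\Gamma)\ge1/2$ for every path.

On $\Gamma$, compare the rates along the chain
\[
r(\eta),\quad f(\eta),\quad f^{S'}(\eta),\quad f^{S'}(x),\quad f^{S'}(z),\quad f(z).
\]
Using $H(r(\eta),f(\eta))\le\beta N$, (12), (13) and $|z_i-x_i|\le2\sqrt{h_i}$, we find
\begin{align*}
\Act[t_0,t_0+\alpha\tau]&\le C\tau N+C\int_IW(\eta)\,dt,\\
\Big|\sum_{i\in U}(\eta_i-z_i)(t_0)\Big|&\le2\sqrt N+C\sqrt\tau\,N+2\Big|\sum_{i\in U\cap S'}(\eta_i-x_i)(t_0)\Big| .
\end{align*}
Let $\mathcal B$ be the event that (10) fails. For small $\tau$ and large $N$, (14) and Hoeffding's inequality give $\Q(\mathcal B\cap\Gamma)\le3e^{\tau N-c_\theta N}$. Here $c_\theta>0$ does not depend on $\tau$ or $S$.

For fixed $S$, the likelihood ratio is
\[
\mathcal L=\frac{d\Pp}{d\Q}=\prod_{\rm jumps}\frac rg\;\exp\Big(-\int_I\sum(r-g)\,dt\Big),
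\]
where the sum runs over the currently possible switches. Thus $\mathcal L^2\exp(-\int_I\sum(r-g)^2/g\,dt)$ is the likelihood ratio of the chain with rates $r^2/g$, and has $\Q$-mean one. It follows that $\E_\Q[\mathcal L^2\mathbf 1_\Gamma]\le e^{C_1\tau N}$. By Cauchy--Schwarz,
\[
\Pp(\mathcal B)\le2\,\E_S\,\Pp(\mathcal B\cap\Gamma)\le2\big(3e^{(C_1+1)\tau N-c_\theta N}\big)^{1/2}.
\]
Choose $\tau$ small and then $K_0$ large.
\end{IEEEproof}

\section{Information Diffusion over Networks with Large Degrees}

\subsection{General Case}

Combining Lemma 1 with Theorem 2 gives the structure-free law.

\emph{Theorem 3:} Fix payoffs as in (1), $q\in(0,1/2]$ and $\varepsilon>0$. There are $T,\tau,\zeta,c,K_0>0$, depending only on these, with the following property. Let $\alpha\in(0,1]$ and $\alpha K\ge K_0$. Consider BD updating on any $N$-user undirected network in which at most $\zeta N$ users have degree below $K$. Let the initial strategies be independent, with forwarding probabilities in $[q,1-q]$. Then for each fixed set $U$ of users, with probability at least $1-e^{-cN}$,
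\begin{equation}
\Big|\sum_{i\in U}\eta_i(t)-p\,|U|\Big|\le\varepsilon N\qquad\text{for all }t\in[T/K,\,t_{\max}],\tag{16}
\end{equation}
where $t_{\max}=\alpha\tau$.

\begin{IEEEproof}
We take $K_0$ large enough that $\beta\le K$ and $T/K\le\alpha\tau/2$.

We first make a reduction that is valid for any $t_{\max}\le e^{c'N}$ with $c'$ small. Place a grid of mesh $N^{-2}$ in $[T/K,t_{\max}]$. The total firing rate is at most $2N^2$. So a grid cell contains more than $\varepsilon N/4$ firings with probability at most $e^{4-\varepsilon N/4}$. By Theorem 2, $|\sum_{i\in U}(\eta_i-z_i)|$ exceeds $\varepsilon N/4$ at a given grid point with probability at most $e^{-cN}$. Finally, $|\sum_{i\in U}(z_i-p)|\le\sqrt{N\Phi(z)}$. By a union bound it therefore suffices to prove that
\begin{equation}
\Phi(z(t))\le\varepsilon^2N/16\qquad\text{for all }t\in[T/K,\,t_{\max}].\tag{17}
\end{equation}

Apply Lemma 1(ii) with $s=0$, $q_1=q$ and $\varepsilon^2/16$ in place of $\varepsilon$. Theorem 2 provides $\tau$ such that the required bound $\Act[0,\alpha\tau]\le\theta N$ holds with probability at least $1-e^{-cN}$. This gives (17).
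\end{IEEEproof}

The constants do not depend on $N$, so the network may be sparse. The degree hypothesis holds with high probability for large Erd\H{o}s--R\'enyi networks of sufficiently large constant mean degree. It also holds for Barab\'asi--Albert networks in which each newcomer links to $K$ distinct users, and it is preserved when edges are added in any way. The set $U$ may be the whole population, a community or a degree class.

\subsection{Special Cases}

A finite connected network eventually becomes unanimous, so the mixed state cannot last forever. On two broad classes of networks it lasts exponentially long. Recall that a graph has algebraic connectivity at least $K$ if $\sum_{\{i,j\}:\,i\sim j}(y_i-y_j)^2\ge K\sum_i(y_i-\bar y)^2$ for all $y$, where $\bar y$ is the mean of $y$.

\emph{Theorem 4:} Assume the mixed case. The constants in Theorem 3 can be chosen so that, under its hypotheses, the following also hold.
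\begin{itemize}
\item[(a)] If some subgraph on at least $(1-\zeta)N$ users has algebraic connectivity at least $K$, then (16) holds with $t_{\max}=e^{cN}$, with probability at least $1-e^{-cN}$.
\item[(b)] If all degrees lie in $[K,RK]$, then (16) holds with $t_{\max}=e^{cK}$, with probability at least $1-e^{-cK}$. Here all constants may also depend on $R$.
\end{itemize}

Part (a) allows arbitrarily large hubs, and part (b) needs no connectivity. Both exponents have the best possible order. Indeed, on the complete graph each change of state removes a forwarder with probability at least $\kappa/2$, so unanimity is reached in expected time at most $e^{CN}$.

\begin{IEEEproof}[Proof of (a)]
Let $\varepsilon_1=\min(\varepsilon,p,1-p)^2/32$ and $\zeta\le\varepsilon_1/4$. Suppose that $\varepsilon_1N\le\Phi(z)\le2\varepsilon_1N$. The mean $\bar z$ over the subgraph then satisfies $|\bar z-p|\le\min(p,1-p)/2$. Consequently, for all $y\in[0,1]$,
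\[
(y-p)^2\le C\big[(y-\bar z)^2+\varphi'(y)^2y(1-y)\big].
\]
The first term suffices near $0$ and $1$, and the second suffices elsewhere. Summing over the users of the subgraph whose degree is at least $K$ gives $\Phi-2\zeta N\le C\D/K$. Thus $\D\ge c\,\varepsilon_1KN$ whenever $\varepsilon_1N\le\Phi\le2\varepsilon_1N$.

Choose $\theta$ small enough for Lemma 1(ii) with accuracy $\varepsilon_1$, and so that $C\theta\le\varepsilon_1/2$ in Lemma 1(i). Divide time into intervals of length $\alpha\tau$. Since $1/\alpha\le N$, Theorem 2 and a union bound show that, with probability at least $1-e^{-cN}$, the action is at most $\theta N$ on every such interval up to time $e^{c'N}$.

On the first interval, $\Phi\le\varepsilon_1N$ from time $T/K$ on. Suppose that a later interval starts with $\Phi\le3\varepsilon_1N/2$. By Lemma 1(i), $\Phi\le2\varepsilon_1N$ throughout it. If also $\Phi\ge\varepsilon_1N$ throughout, that lemma gives $cK\alpha\tau\le2$, which is false for large $K_0$. So $\Phi$ falls below $\varepsilon_1N$ at some time, and the interval ends with $\Phi\le3\varepsilon_1N/2$. Induction proves (17).
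\end{IEEEproof}

For part (b) we show that neither strategy becomes rare in any given neighborhood. We use the classical backward exploration of a graphical construction and its comparison with a branching process, as in \cite{DN,CDP,KR}. The additional point is that the errors must remain proportional to the density of forwarders, however small it is.

\emph{Lemma 2:} Assume the mixed case, with all degrees in $[K,RK]$ and $\beta\le K$. There are $\delta_1,c,K_1>0$, depending only on the payoffs, $q$ and $R$, such that for $K\ge K_1$, every user $o$ and every $t\ge0$,
\[
\Pp\big(m_o(\eta(t))\le\delta_1\big)\le(1+Kt)e^{-cK}.
\]
\begin{IEEEproof}
\emph{Step 1: exploration.} Give each user $i$ independent Poisson marks of two kinds.
\begin{itemize}
\item For each $j\sim i$, a \emph{plain} mark occurs at rate $\kappa+\beta/k_j$. At this mark $i$ copies $j$.
\item For each $j\sim i$ and $l\sim j$, a \emph{conditional} mark occurs at rate $(1-\kappa)/k_j$ and carries a uniform $\omega\in(\kappa,1)$. At this mark $i$ copies $j$ if the payoff of $j$ against $l$ exceeds $\omega\hat u$.
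\end{itemize}
This constructs the BD process. Each user receives marks at total rate at most $2RK$.

Fix a deterministic initial state $\eta$ and a time $t_1=(T_1+1)/K$. A \emph{node} consists of a user, called its label, and a time. The root is a uniform neighbor of $o$ at time $t_1$, and has depth one. To explore a node, read its user's marks backwards from its time, up to and including the first plain mark, or down to time zero. Each mark creates a child labeled $j$ at the time of the mark. A conditional mark also creates a node labeled $l$ at that time, which we count as a child of the node labeled $j$. The resulting tree and $\eta$ determine the strategy of the root.

Call the exploration \emph{successful} if it has at most $M$ nodes, all labels are distinct, and the root forwards. Let $\pi$ be the probability of success. To compute $\pi$ we may give every node a fresh independent copy of its user's marks, and we do so in Steps 1 and 2. Call a node \emph{occupied} if its label forwards in $\eta$.

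Reveal the time and kind of each mark before its labels. Given the past, a new label equals any specified neighbor of its parent's label $i$ with probability at most $2/(\kappa k_i)$. There are finitely many tree shapes with at most $M$ nodes. For each of them, the law of the labels is therefore at most a constant times that of simple random walk indexed by the tree. Let $\mathbf P$ be the simple random walk matrix, and put $Y=\sum_{d=1}^M(\mathbf P^d\eta)_o$. Then
\begin{equation}
\begin{aligned}
&\Pp(\text{size}\le M,\ \text{some node is occupied})\le CY,\\
&\Pp(\text{size}\le M,\ \text{some node is occupied, some label is repeated})\le CY/K.
\end{aligned}\tag{18}
\end{equation}
To check the second bound, fix an occupied node of depth $d$ and two nodes with equal labels in the tree-indexed walk. Suppose first that they do not both lie on the ancestral line of the occupied node. Choose one of them that is off this line and is not an ancestor of the other. Given all labels outside its subtree, its label is uniform on at least $K$ users, which gives the factor $1/K$. If both lie on the line, at distance $d'<d$, use $\mathbf P^{d'}(i,i)\le1/K$ to erase the loop. This gives the bound $(\mathbf P^{d-d'}\eta)_o/K$.

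Conversely, consider a chain of $d\le M$ nodes with $d-1$ plain marks and no other marks. Given labels along a walk from $o$, this chain has probability at least $k_o^{-1}(\kappa t_1)^{d-1}e^{-2RKt_1}/(d-1)!$. This is at least a constant times the probability of the walk. The root forwards if the last node is occupied. By (18), for large $K$,
\begin{equation}
\pi\ge cY-CY/K\ge cY/2.\tag{19}
\end{equation}

\emph{Step 2: growth.} Follow \emph{lineages} backwards from the root. At each mark a lineage moves to the child $j$. At a conditional mark with $\omega>u_{nn}/\hat u=1-B$, it also leaves a copy that continues at the current node. Suppose that a lineage ends at an occupied node and that no other node is occupied. Then the root forwards. Indeed, each move transmits the strategy because $u_{fn}=\hat u$, and at each mark where the lineage stays, the attempted replacement fails.

Every lineage splits at rate at least $BK$. The expected number of lineages at time $1/K$ is thus at least $e^{BT_1}$. Consider one of them, at a node labeled $l$, and fix $i\sim l$. With probability at least $\kappa e^{-4R}/k_l$, this node has exactly one mark in $[0,1/K]$, the mark is plain with label $i$, and the new node has no marks. Using additional coins, thin these events so that each has probability exactly $\kappa e^{-4R}/k_l$. If one of them occurs, call the lineage \emph{simple at $l$}. Given this and the rest of the tree, its final label is uniform among the neighbors of $l$.

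Let $\nu_o(l)$ be the expected number of lineages simple at $l$, counted on the event that the size is at most $M$. It does not depend on $\eta$. The size is dominated by a branching process in which each individual adds two more at rate $2RK$. Its second moment is therefore bounded in terms of $R$ and $T_1$. Choosing first $T_1$ and then $M$ large gives
\[
\sum_l\nu_o(l)\ge\kappa e^{-4R}e^{BT_1}-\E[\text{size};\ \text{size}>M]\ge16 .
\]

Let $\delta\in(0,1/2]$ and write $m_l=m_l(\eta)$. If a lineage is simple at $l$ and ends at an occupied node, call it \emph{active} with probability $\min(m_l,\delta)/m_l$. Given the rest of the tree, a lineage simple at $l$ is then active with probability $\min(m_l,\delta)\le\delta$. In a tree of size at most $M$, an active lineage yields success unless another node is occupied or a label is repeated. At most one lineage yields success in this way. By (18),
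\[
\pi\ge\sum_l\nu_o(l)\min(m_l,\delta)-C(\delta+1/K)Y,
\]
with $C$ independent of $\delta$. By (19), the last term is at most $\pi$ when $\delta$ is small and $K$ is large. Let $\bar\nu_o$ be $\nu_o$ normalized to a probability vector. Then
\begin{equation}
\pi\ge8\sum_l\bar\nu_o(l)\min(m_l,\delta).\tag{20}
\end{equation}

\emph{Step 3: many explorations.} Let $n=\lfloor\kappa K/(8M^2)\rfloor$. Using the actual marks, run $n$ explorations in turn, from independent uniform neighbors of $o$. Abandon an exploration if it needs more than $M$ nodes or meets a label seen before, in it or in an earlier exploration. Let $\gamma_l$ be the probability that a single exploration, run alone, succeeds and contains the label $l$. Then $\sum_l\gamma_l\le M\pi$ and $\gamma_l\le2M/(\kappa K)\le1/n$.

Let $Z$ be the sum of $\gamma_l$ over the labels of all nodes created. The marks of unseen users are fresh. So the conditional probability $\pi_\ell$ that the $\ell$th exploration succeeds, given the earlier ones, is at least $\pi-Z$. At most $nM$ nodes are created, and each new label $l$ satisfies $\E[e^{n\gamma_l}\mid\text{past}]\le1+4nM\pi/(\kappa K)$. Hence $\E e^{nZ}\le e^{n\pi/2}$. Also $\E[\mathbf 1\{\text{no success}\}e^{\sum_\ell\pi_\ell}]\le1$, because $(1-y)e^y\le1$. By Cauchy--Schwarz,
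\[
\E\big(1-m_o(\eta(t_1))\big)^n\le\Pp(\text{no success})\le\big(\E e^{-\sum_\ell\pi_\ell}\big)^{1/2}\le e^{-n\pi/4}.
\]
Now use (20), Jensen's inequality, and $e^{-2m}\le1-m$ for $m\le1/2$. This gives
\[
\E\big(1-m_o(\eta(t_1))\big)^n\le\sum_l\bar\nu_o(l)\big(1-m_l(\eta)\big)^n+e^{-2n\delta}.
\]

Return to the random initial state, and let $h(t)=\max_o\E(1-m_o(\eta(t)))^n$. By the Markov property, $h(t+t_1)\le h(t)+e^{-2n\delta}$. Each user independently starts as a forwarder and receives no mark before $t_1$ with probability at least $q'=qe^{-2R(T_1+1)}$. So $h(t)\le e^{-q'n/2}$ for $t\le t_1$. It follows that $h(t)\le(1+Kt)e^{-c_1n}$ for all $t$, where $c_1=\min(q'/2,2\delta)$. Markov's inequality gives the lemma with $\delta_1=c_1/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 4(b)]
We have $r_i^+\ge\kappa Km_i$ and $r_i^++r_i^-\le2RK$. For $s\ge1/K$, equation (2) therefore gives
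\[
z_i(s)\ge\kappa e^{-2R}K\int_{s-1/K}^sm_i(\eta(t))\,dt .
\]
By Lemma 2, the probability that $m_i\le\delta_1$ on more than half of this interval is at most $2(1+Ks)e^{-cK}$. The same argument applies with the strategies exchanged. So there is $q_1\in(0,q]$ such that
\[
\Pp\big(z_i(s)\notin[q_1,1-q_1]\big)\le4(1+Ks)e^{-cK}.
\]
Take $T,\theta,\zeta$ from Lemma 1(ii) for this $q_1$ and accuracy $\varepsilon^2/16$, and take $\tau$ from Theorem 2. Let $s$ be a nonnegative multiple of $\alpha\tau/2$. By Markov's inequality, (17) holds on $[s+T/K,s+\alpha\tau]$ except with probability at most $4(1+Ks)e^{-cK}/\zeta+e^{-cN}$. These intervals cover $[T/K,\infty)$. Since $1/\alpha\le K<N$, a union bound over $s\le e^{c'K}$, with $c'$ small, completes the proof.
\end{IEEEproof}

\section{Other Update Rules}

Under DB updating, each user is updated at rate one and copies a neighbor chosen with probability proportional to fitness. Under IM updating, the user itself is also a candidate. With accumulated payoffs, a user may then copy mainly one group while playing mainly against another. This is enough to destroy the structure-free law.

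\emph{Theorem 5:} Assume the mixed case, and fix $\alpha\in(0,1]$ and $0<q_-<p<q_+<1$. There are networks $G_K$ of minimum degree greater than $K$, each divided into two equal halves $U_+$ and $U_-$, with the following property. Start DB or IM updating from independent strategies with forwarding probability $q_\pm$ on $U_\pm$. As $K\to\infty$, the forwarding fraction of $U_\pm$ at each fixed time $t$ converges in probability to a limit $v_\pm(t)$. As $t\to\infty$, $v_+(t)\to1$ and $v_-(t)\to0$.

\begin{IEEEproof}
Each half consists of a clique of $K^5$ core users, $K^5$ hubs and $K^{11}$ followers. Within a half, join the core to the hubs by a $K^3$-regular bipartite graph. Join each follower to $K$ hubs of its own half and to one core user of the other half, spreading these edges evenly. Up to factors $1+O(1/K)$, the degrees are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
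& Own degree & \multicolumn{3}{c|}{Total degree of the neighbors among}\\
& & core users & hubs & followers\\ \hline
Core user & $K^6$ & $K^{11}$ & $K^{10}$ & $K^7$\\ \hline
Hub & $K^7$ & $K^9$ & $0$ & $K^8$\\ \hline
Follower & $K$ & $K^6$ & $K^8$ & $0$\\ \hline
\end{tabular}
\end{center}
Fitness is comparable to degree. So, up to probability $O(1/K)$, core users and hubs copy core users of their own half, and followers copy hubs of their own half. Up to a fraction $O(1/K)$, a core user plays against followers of the other half, and a hub plays against followers of its own half.

Put $\Psi(y,m)=ya(m)/[ya(m)+(1-y)b(m)]$ and consider
\begin{equation}
\dot w_\pm=\Psi(w_\pm,v_\mp)-w_\pm,\qquad \dot v_\pm=\Psi(w_\pm,v_\pm)-v_\pm,\qquad w_\pm(0)=v_\pm(0)=q_\pm.\tag{21}
\end{equation}
Assign the value $w_\pm$ to the core users and hubs of $U_\pm$, and $v_\pm$ to its followers.

Let $\Pi_i(\eta)$ be the probability that $i$ selects a forwarder. Let $\dot y_i=\Pi_i(\eta)-y_i$, with $y_i(0)=q_\pm$ on $U_\pm$. The processes $e^t(\eta_i-y_i)$ are martingales with independent centered initial values and no common jumps, so they are uncorrelated. The average of $\eta_i-y_i$ over any fixed set of at least $K$ users therefore has $L^1$ norm at most $K^{-1/2}$.

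Let $\Delta(t)$ be the largest $L^1$ distance between any $y_i(t)$ and its assigned value. All averages that enter $\Pi_i$ at leading order involve at least $K$ users. Hence $\Pi_i$ differs from the corresponding term $\Psi$ in (21) by at most $C(\Delta+K^{-1/2})$ in $L^1$, where $C$ may depend on $\alpha$. Gronwall's inequality gives $\Delta(t)\to0$. Almost all users are followers, so the limits are $v_\pm(t)$.

Finally, $\Psi$ is increasing in $y$, and for $0<y<1$ the sign of $\Psi(y,m)-y$ is that of $p-m$. Choose $\delta>0$ so small that $q_-<p-\delta$, $p+\delta<q_+$, $\Psi(q_+,p+\delta)>p+\delta$ and $\Psi(q_-,p-\delta)<p-\delta$. The region
\[
w_+\ge q_+,\qquad v_+\ge p+\delta,\qquad w_-\le q_-,\qquad v_-\le p-\delta
\]
is invariant under (21). In it, $\dot w_+\ge cw_+(1-w_+)$ and $\dot w_-\le-cw_-(1-w_-)$. Thus $w_+\to1$ and $w_-\to0$, and (21) then gives $v_+\to1$ and $v_-\to0$.
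\end{IEEEproof}

On these networks the overall forwarding fraction under DB or IM updating thus approaches $1/2$, whatever the value of $p$. Under BD updating, from the same initial law, Theorem 3 brings both halves close to $p$.

\section{Conclusion}

For BD updating with accumulated symmetric payoffs, we proved that the large-degree prediction (1) of \cite{JCL} holds on every undirected network in which almost all degrees are at least $K$, when $\alpha K$ is large and the initial strategies are independent and nondegenerate. The reason is a quadratic H-theorem that holds on all such graphs and survives the random fluctuations of the process. We also showed that the mixed state lasts exponentially long on well-connected networks and on networks with comparable degrees, and that the law fails for DB and IM updating. For networks covered by neither part of Theorem 4, we have proved stability only for order $\alpha K$ update rounds. Whether the lifetime there is always exponential in $K$ remains open.

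\end{document}
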